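\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\cM{\mathcal{M}}
\def\hPi{\widehat{\Pi}}
\def\hS{\widehat{S}}
\def\hSigma{\widehat{\Sigma}}
\def\KL{\mathrm{KL}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}

\title{The Memory Cost of the Oracle Property in Sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $s$-sparse principal component with eigengap $\theta$ can be estimated from
about $s/\theta^2$ samples, but the known efficient methods in dimension $p$
need about $\min(s^2,p)/\theta^2$. We prove, with no complexity assumption,
that the problem requires a large memory at all sample sizes between these two.
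Write $n=Gs/\theta^2$, let $\theta$ be below an absolute constant, and ignore
logarithmic factors. In the Gaussian spiked model, any algorithm that makes $Q$
passes with $M$ bits of memory and improves appreciably on the zero estimator
satisfies $QM\gtrsim p\min(p,n\theta)/G^2$. When $n\theta\ge p$, a two-pass
algorithm with this much memory returns the oracle estimator, so the optimal
trade-off is $QM\asymp p^2/G^2$. It ranges from linear to quadratic in $p$.
The bound comes from a matching pair of bounds, of order $ps/\theta^2$, on the
communication needed when the sample is spread in small pieces over machines
that interact freely.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) estimates the leading eigenspace of a
$p\times p$ covariance matrix $\Sigma$ from $n$ samples. Suppose that $\Sigma$
is close to the identity and has eigengap $\theta\le1$. Then ordinary PCA needs
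$n\theta^2\gtrsim p$. Sparse PCA \cite{JL09} assumes that the eigenspace
involves only $s$ variables, which lowers the requirement to
$n\theta^2\gtrsim s\log p$ \cite{CMW13,VL13}. The most one can ask for is the
\emph{oracle property} studied by Gu, Wang and Liu \cite{GWL14}: the estimator
should coincide with PCA applied to the true support.

However, the estimators that work with $n\theta^2\approx s\log p$ use exhaustive
search. Thresholding, semidefinite programming and iterative methods
\cite{JL09,AW09,VCLR13,GWL14,KSTZ26} all have guarantees that require at least
$n\theta^2\gtrsim s^2$. The range
\begin{align*}
s\ll n\theta^2\ll\min(s^2,p)
\end{align*}
is known as the \emph{hard phase}. The evidence for its hardness comes from the
planted clique conjecture \cite{BR13,WBS16,BB19}, and from lower bounds for
particular relaxations \cite{KNV15,PR20} and for low-degree polynomials
\cite{DKWB24}.

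Bounds on memory can be proved without conjectures, and they apply to
algorithms of any form. Shamir \cite{Sha14} began their study for sparse PCA.
For $s=2$ and polynomially small correlation $\theta$, Dagan and Shamir
\cite{DS18} showed that $Q$ passes and $M$ bits must satisfy
$nQM\gtrsim p^2/\theta^2$, building on \cite{BGMNW16}. For general $s$ and
constant $\theta$, Garg, Hastings, Pabbaraju and Sharan \cite{GHPS26} proved
$nQM\gtrsim p^{0.99}/s$. This does not constrain an algorithm that can store a
single sample, as streaming methods for sparse PCA usually do \cite{KS24}.
Related bounds are known for a sub-Gaussian testing version of the problem
\cite{RWYZ21}, for tensor PCA \cite{DH24}, and for sparse non-Gaussian component
analysis \cite{MST26}. The last of these gain their strength from matching many
Gaussian moments, while a spike already changes the second moment.

This paper gives a memory lower bound for the whole hard phase. Let
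$G=n\theta^2/s$ be the factor by which the sample size exceeds the statistical
minimum. Up to logarithmic factors, we show that any nontrivial estimate of the
principal component, and any recovery of its support, requires
\begin{align*}
QM\ \gtrsim\ \frac{p\,\min(p,n\theta)}{G^2}.
\end{align*}
No relation between $s$ and $p$ is assumed beyond membership in the hard phase,
and running time is unrestricted. Conversely, an algorithm that keeps a random
fraction $1/G$ of the variables attains the oracle property. For $n\theta\ge p$
the two bounds meet, and the optimal value of memory times passes is
\begin{align*}
QM\ \asymp\ \Big(\frac{ps}{n\theta^2}\Big)^2 .
\end{align*}
Above this level the oracle estimator is attainable. Below it, no estimator does
appreciably better than zero.

Section~\ref{sec:setting} defines the model and the class of estimators.
Section~\ref{sec:lower} states the lower bounds and Section~\ref{sec:alg} gives
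the algorithm. Section~\ref{sec:conc} lists what remains open. Complete proofs
are in the appendix.

{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for
the spectral and Frobenius norms, and $\|\cdot\|_0$ for the number of nonzero
entries. The matrix $X_J$ consists of the columns of $X$ indexed by $J$. The
standard Gaussian measure is $\gamma$, and $\KL$ is relative entropy. We put
$\E[f;\mathcal E]=\E[f\one_{\mathcal E}]$ and $\ell=\log(np)$. The letter $C$
denotes absolute constants that may change from line to line.

\section{The Model and the Estimators}\label{sec:setting}

\subsection{Problem Definition}

We observe $n$ independent samples from $N(0,\Sigma)$, where $\Sigma$ lies in
\begin{align*}
\cM=\Big\{I+\frac{\theta}{s}\,\xi\xi^\top:\ \xi\in\{0,\pm1\}^p,\
\frac s2\le\|\xi\|_0\le2s\Big\}.
\end{align*}
The leading eigenvector is $v=\xi/\|\xi\|$, its support is $S$, and the eigengap
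lies in $[\theta/2,2\theta]$. The target is the projection $\Pi^*=vv^\top$. The
\emph{oracle estimator} $\hPi_O$ is the projection onto the leading eigenvector
of the $S\times S$ block of the sample covariance. A lower bound for $\cM$ also
holds for every larger class, including general covariance matrices with a
sparse leading eigenvector.

The precise form of the hard phase is
\begin{align}\label{eq:hard}
0<\theta\le1,\qquad s\le n\theta^2\le\frac{\min(s^2,p)}{\ell^{20}}.
\end{align}
We have not optimized the powers of $\ell$.

\subsection{Estimators with Limited Memory or Communication}

\begin{definition}
A \emph{$(Q,M)$-streaming estimator} reads the samples in order $Q$ times. After
each sample it keeps a state of $M$ bits, which is an arbitrary measurable
function of the time, the previous state and that sample. Its output is a
function of the final state.
\end{definition}

\begin{definition}
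In a \emph{$B$-bit protocol}, the samples are divided among machines, which write
at most $B$ bits on a common blackboard. The bits written so far determine who
writes next. The new bit is a function of the blackboard and the writer's
samples. The output is a function of the final blackboard.
\end{definition}

Both kinds of estimator may use unlimited randomness and computation, and a
protocol may use any number of rounds. The first class contains every iterative
method that accesses the data through products with the sample covariance,
whatever penalty it uses. Each product costs one pass.

\section{Statistical Limits of These Estimators}\label{sec:lower}

Let $\hPi$ and $\hS$ denote estimators of $\Pi^*$ and $S$. Both theorems have the
conclusion
\begin{align}\label{eq:fail}
\max_{\Sigma\in\cM}\E\|\hPi-\Pi^*\|_F^2\ge1-C\Big(\theta^2+\frac1\ell\Big),
\qquad
\min_{\Sigma\in\cM}\P(\hS=S)\le C\Big(\theta^2+\frac1\ell\Big).
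\end{align}
For comparison, the estimator $\hPi=0$ has squared error $1$.

\subsection{Communication}

\begin{theorem}\label{thm:comm}
Assume \eqref{eq:hard}. Suppose that each machine holds at most
$m_0=\lfloor\min(p,n\theta)/(G\ell^{12})\rfloor$ samples. Then every $B$-bit
protocol with $B\le ps/(\theta^2\ell^5)$ satisfies \eqref{eq:fail}.
\end{theorem}

Writing $O(s\ell/\theta^2)$ raw samples on the blackboard is enough to recover
$S$ (Theorem~\ref{thm:upper}). So in this setting, interaction and additional
samples save no more than logarithmic factors.

The proof writes the data matrix as a latent factor $g\in\RR^n$ times the sparse
loadings, plus noise. It tracks how much the blackboard reveals about $g$ to
someone who knows $\xi$, and establishes two implications.
\begin{enumerate}
\item[(a)] While this information is small, the blackboard says little about all
but a few entries of $\xi$, even when all the other entries are known.
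\item[(b)] While (a) holds, the machines cannot aim their messages at the
direction $v$. Only about a fraction $1/p$ of their bits then concern $g$.
\end{enumerate}
To break the circle between (a) and (b), we stop the protocol when the
information first becomes large. An ordinary stopping time would itself reveal
too much about $\xi$. We use instead the noisy threshold rule from differential
privacy \cite[Section~3.6]{DR14}. Leaving out one entry at a time is the idea of
the cavity method \cite{MM09}, and Lemma~\ref{lem:stein} is in the spirit of
Stein's method for Gibbs measures \cite{Cha07}.

\subsection{Memory}

\begin{theorem}\label{thm:mem}
Assume \eqref{eq:hard}. Every $(Q,M)$-streaming estimator with
\begin{align*}
QM\le\frac{p\,\min(p,n\theta)}{4\,G^2\,\ell^{17}}
\end{align*}
satisfies \eqref{eq:fail}.
\end{theorem}

Three consequences follow, each up to logarithmic factors.

First, when $n\theta\ge p$ the bound is $p^2/G^2$, and
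Theorem~\ref{thm:upper} attains it. For instance, if $s=p^{1/4}$ and
$n\theta^2=s^{3/2}$, the optimal value of $QM$ is $p^{7/4}$. The expression
$p^2/(n\theta^2)$ suggested by the case $s=2$ \cite{DS18} is too small by a
factor $s^2/(n\theta^2)$. This factor is also the exponent in the running time
of the subexponential algorithms of \cite{DKWB24}.

Second, let $\theta$ be a small constant and $n\asymp s\log p$. The bound is then
$np$. An estimator that works at the minimax sample size with few passes must
therefore use about as much memory as the data occupy.

Third, the requirement drops at the conjectured computational threshold. Inside
the hard phase the bound is always at least $p\cdot s^2/(n\theta^2)$. For
$n\theta\ge p$ it is still $\max(p^2/s^2,s^2)$ at the boundary. Just beyond the
boundary, $p$ bits and logarithmically many passes give a consistent estimate,
by the power method preceded if necessary by diagonal thresholding \cite{JL09}.

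The theorems extend to principal subspaces of higher dimension. One appends
independent variables of variance $4$, which the machines can simulate.

\section{An Algorithm with the Oracle Property}\label{sec:alg}

Algorithm~\ref{alg} finds a weakly correlated direction on a random subset of
the variables, then recovers the support by one thresholded multiplication.
Neither step is new. Subsampling is used for planted subgraphs in \cite{HMP24},
and the second step appears in \cite{DKWB24}. The algorithm is included to show
that the lower bounds are sharp, and it does not run in polynomial time.

\begin{algorithm}[h]
\caption{Sparse PCA on a random subset of the variables}\label{alg}
\begin{algorithmic}[1]
\STATE Put each variable in $J$ independently with probability $\pi=C_1\ell/G$.
\STATE From the first half of the samples, store the covariance $\hSigma_1$ of
the variables in $J$, or their raw values if this is shorter.
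\STATE Let $u$ maximize $u^\top\hSigma_1u$ over unit vectors supported in $J$
with $\|u\|_0\le4\pi s$.
\STATE Accumulate $z=\hSigma_2u-u$, where $\hSigma_2$ is the covariance of the
second half.
\STATE Set $\hS=\{j:|z_j|\ge\sqrt{C_1\ell/(32n)}\}$.
\STATE In a second pass, compute PCA on the variables in $\hS$.
\end{algorithmic}
\end{algorithm}

Numbers are rounded to precision $(np)^{-10}$, and the algorithm aborts if it
would exceed its memory.

\begin{theorem}\label{thm:upper}
Let $C_1$ be a large absolute constant. Assume \eqref{eq:hard} and
$G\ge C_1\ell$. For each $\Sigma\in\cM$, with probability at least $1-1/(np)$,
Algorithm~\ref{alg} returns $\hS=S$ and, up to rounding, $\hPi_O$. It uses
$C\ell^3p\min(p,nG)/G^2$ bits. For any division of the samples among machines,
a protocol with $C\ell^2ps/\theta^2$ bits has the same guarantee.
\end{theorem}

\section{Conclusion}\label{sec:conc}

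Throughout the hard phase, sparse PCA is costly for every algorithm in memory
times passes. We determined this cost up to logarithmic factors when
$n\theta\ge p$, and we determined the communication cost for machines with small
local samples. For $n\theta<p$ our memory bounds differ by a factor of up to
$G/\theta$, and we do not know which is correct. The lower bounds are
informative only for $\theta$ below an absolute constant. They do not imply
superpolynomial running time.

\begin{thebibliography}{99}\small
\bibitem{AMS99} N.~Alon, Y.~Matias and M.~Szegedy. The space complexity of
approximating the frequency moments. \emph{J. Comput. Syst. Sci.}, 1999.
\bibitem{AW09} A.~Amini and M.~Wainwright. High-dimensional analysis of
semidefinite relaxations for sparse principal components. \emph{Ann. Statist.},
2009.
\bibitem{BR13} Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for
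sparse principal component detection. \emph{COLT}, 2013.
\bibitem{BGMNW16} M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen and D.~Woodruff.
Communication lower bounds for statistical estimation problems via a distributed
data processing inequality. \emph{STOC}, 2016.
\bibitem{BB19} M.~Brennan and G.~Bresler. Optimal average-case reductions to
sparse PCA: from weak assumptions to strong hardness. \emph{COLT}, 2019.
\bibitem{CMW13} T.~Cai, Z.~Ma and Y.~Wu. Sparse PCA: optimal rates and adaptive
estimation. \emph{Ann. Statist.}, 2013.
\bibitem{Cha07} S.~Chatterjee. Stein's method for concentration inequalities.
\emph{Probab. Theory Related Fields}, 2007.
\bibitem{DS18} Y.~Dagan and O.~Shamir. Detecting correlations with little memory
and communication. \emph{COLT}, 2018.
\bibitem{DKWB24} Y.~Ding, D.~Kunisky, A.~Wein and A.~Bandeira.
Subexponential-time algorithms for sparse PCA. \emph{Found. Comput. Math.}, 2024.
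\bibitem{DH24} R.~Dudeja and D.~Hsu. Statistical-computational trade-offs in
tensor PCA and related problems via communication complexity. arXiv:2204.07526.
\bibitem{DR14} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of
Differential Privacy}. Now Publishers, 2014.
\bibitem{GHPS26} S.~Garg, J.~Hastings, C.~Pabbaraju and V.~Sharan. A unified
approach to memory-sample tradeoffs for detecting planted structures.
arXiv:2603.00770.
\bibitem{Gro75} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J.
Math.}, 1975.
\bibitem{GWL14} Q.~Gu, Z.~Wang and H.~Liu. Sparse PCA with oracle property.
\emph{NIPS}, 2014.
\bibitem{HMP24} W.~Huleihel, A.~Mazumdar and S.~Pal. Random subgraph detection
using queries. \emph{J. Mach. Learn. Res.}, 2024.
\bibitem{JL09} I.~Johnstone and A.~Lu. On consistency and sparsity for principal
components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.}, 2009.
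\bibitem{KNV15} R.~Krauthgamer, B.~Nadler and D.~Vilenchik. Do semidefinite
relaxations solve sparse PCA up to the information limit? \emph{Ann. Statist.},
2015.
\bibitem{KS24} S.~Kumar and P.~Sarkar. Oja's algorithm for streaming sparse PCA.
arXiv:2402.07240.
\bibitem{KSTZ26} S.~Kumar, P.~Sarkar, K.~Tian and P.~Zhang. Combinatorial sparse
PCA beyond the spiked identity model. arXiv:2603.02607.
\bibitem{MST26} Memory-sample tradeoffs in high-dimensional statistics.
arXiv:2612.42591.
\bibitem{MM09} M.~M\'ezard and A.~Montanari. \emph{Information, Physics, and
Computation}. Oxford University Press, 2009.
\bibitem{PR20} A.~Potechin and G.~Rajendran. Machinery for proving
sum-of-squares lower bounds on certification problems. arXiv:2011.04253.
\bibitem{RWYZ21} C.~Rashtchian, D.~Woodruff, P.~Ye and H.~Zhu. Average-case
communication complexity of statistical problems. arXiv:2107.01335.
\bibitem{Sha14} O.~Shamir. Fundamental limits of online and distributed
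algorithms for statistical learning and estimation. \emph{NIPS}, 2014.
\bibitem{Tal96} M.~Talagrand. Transportation cost for Gaussian and other product
measures. \emph{Geom. Funct. Anal.}, 1996.
\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\bibitem{VCLR13} V.~Vu, J.~Cho, J.~Lei and K.~Rohe. Fantope projection and
selection: a near-optimal convex relaxation of sparse PCA. \emph{NIPS}, 2013.
\bibitem{VL13} V.~Vu and J.~Lei. Minimax sparse principal subspace estimation in
high dimensions. \emph{Ann. Statist.}, 2013.
\bibitem{WBS16} T.~Wang, Q.~Berthet and R.~Samworth. Statistical and
computational trade-offs in estimation of sparse principal components.
\emph{Ann. Statist.}, 2016.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:comm}}

We may assume that $\ell$ exceeds any given constant, since otherwise
\eqref{eq:fail} is trivial. A quantity is \emph{negligible} if it is
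$O((np)^{-A})$ for every fixed $A$, uniformly in the parameters and the
protocol. An event is negligible if its probability is. We use three standard
facts, in which $\mu$ is a probability measure on a Euclidean space.
\begin{enumerate}
\item[(F1)] \cite{Gro75} If $d\mu/d\gamma$ is proportional to a locally Lipschitz
$F>0$, then $\KL(\mu\|\gamma)\le\frac12\int\|\nabla\log F\|^2d\mu$.
\item[(F2)] \cite{Tal96} There is a coupling of $g\sim\mu$ and $g'\sim\gamma$
with $\E\|g-g'\|^2\le2\KL(\mu\|\gamma)$. In particular
$\|\E g\|^2\le2\KL(\mu\|\gamma)$. If $f$ is $\kappa$-Lipschitz and
$\int f\,d\gamma=0$, this and the Gaussian Poincar\'e inequality give
\begin{align*}
|\E f(g)|\le\kappa\sqrt{2\KL(\mu\|\gamma)},\qquad
\big(\E f(g)^2\big)^{1/2}\le\kappa\big(1+\sqrt{2\KL(\mu\|\gamma)}\big).
\end{align*}
\item[(F3)] \cite[Theorem~4.4.5]{Ver18} An $n_1\times n_2$ matrix with
independent centered Gaussian entries of variance at most $1$ has spectral norm
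at most $C(\sqrt{n_1}+\sqrt{n_2}+t)$ with probability at least $1-2e^{-t^2}$.
\end{enumerate}

By merging machines and adding unused samples, we may assume that there are $K$
machines, each with $m=2m_0$ samples, where $Km\le4n$. We will bound an average
over a prior, so we may fix the protocol's randomness. We may also assume that
it writes exactly $B=\lfloor ps/(\theta^2\ell^5)\rfloor$ bits. Put
\begin{align*}
\beta=\sqrt{\theta/s},\qquad \rho=s/p,\qquad b=\ell\beta\sqrt m .
\end{align*}
From \eqref{eq:hard} and $\min(p,n\theta)\ge sG$ we get
\begin{align}\label{eq:par}
b\le2\ell^{-5},\qquad G\ell^8\le m\le\frac{2p}{G\ell^{12}},\qquad
n\beta^4=\frac Gs\le\ell^{-20},\qquad \rho\le\frac{n\theta^2}{p}\le\ell^{-20}.
\end{align}

\subsection*{The prior and a bounded likelihood}

Let $\zeta\in\{+1,-1,0,\star\}^p$ have independent entries, taking these values
with probabilities $\rho/2$, $\rho/2$, $1/2-\rho$ and $1/2$. Obtain $\xi$ by
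replacing each $\star$ with $0$. The set $U=\{j:\zeta_j=\star\}$ of
\emph{reserved} columns is only a device of the analysis. The event
$\Sigma\notin\cM$ is negligible because $s\ge\ell^{20}$. We write $\zeta_{-j}$
for $\zeta$ without its $j$th entry, and $\zeta^{j\to a}$ for $\zeta$ with that
entry set to $a$. The same notation applies to $\xi$.

Machine $k$ holds $X_k=\beta g_k\xi^\top+W_k\in\RR^{m\times p}$, where $g_k$ and
$W_k$ are independent standard Gaussians. Given $g_k$, its columns $x_{kj}$ are
independent with laws $N(\beta\xi_jg_k,I)$. We modify these laws slightly. Let
$\chi(t)=\max(-b,\min(t,b))$, and for $x,g\in\RR^m$ define
\begin{align*}
Z(t)=\int_\RR e^{\chi(ty)}\gamma(dy),\qquad
L(x,g)=\frac{e^{\chi(\beta\la x,g\ra)}}{Z(\beta\|g\|)},\qquad
\phi(x)=\int L(x,g)\,\gamma(dg).
\end{align*}
Then $1\le Z\le e^b$, $|Z'|\le2$ and $\int L(x,g)\gamma(dx)=1$. Moreover
$e^{-2b}\le L\le e^b$, so $|L-1|\le2b$. Almost everywhere,
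\begin{align}\label{eq:grad}
\nabla_g\log L(x,g)=\beta\,\one\{|\beta\la x,g\ra|<b\}\,x
-\beta\,\frac{Z'}{Z}(\beta\|g\|)\,\frac{g}{\|g\|}.
\end{align}
Let $\P_\xi$ be the model in which each column with $\xi_j\ne0$ instead has law
$L(x,\xi_jg_k)\gamma(dx)$ given $g_k$.

\begin{lemma}\label{lem:clip}
The total variation distance between $\P_\xi$ and the Gaussian model is
negligible. If $\big|\|x\|^2-m\big|\le\ell\sqrt m$, then
$|\phi(x)-1|\le C\beta b$.
\end{lemma}

\begin{proof}
The event $\|g\|>2\sqrt m$ is negligible. Outside it, $t=\beta\|g\|\le2b/\ell$.
Clipping then occurs only when $|\la x,g\ra|/\|g\|>\ell/2$, which is negligible
under both $N(0,I)$ and $N(\beta g,I)$. Hence $Z(t)-e^{t^2/2}$ is negligible, and
so is the distance between the two laws of a column. Summing over the columns
and machines gives the first claim.

Now fix $x$ as in the second claim. Clipping is again a negligible event for
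$g\sim\gamma$, and $\int e^{2\beta\la x,g\ra}\gamma(dg)\le C$. By
Cauchy--Schwarz, $\phi(x)$ differs negligibly from
\begin{align*}
\int e^{\beta\la x,g\ra-\beta^2\|g\|^2/2}\gamma(dg)
=(1+\beta^2)^{-m/2}\exp\Big(\frac{\beta^2\|x\|^2}{2(1+\beta^2)}\Big).
\end{align*}
The logarithm of this is $\frac{\beta^2}{2}(\|x\|^2-m)+O(m\beta^4)=O(\beta b)$.
\end{proof}

From now on the data follow $\P_\xi$. Let $\tau_t$ be the blackboard after $t$
bits. The inputs that produce a prefix $\tau$ form a product set
$R_1(\tau)\times\dots\times R_K(\tau)$. All the $\P_\xi$ are equivalent measures,
and we consider only prefixes of positive probability. Let $\mu_k^{\tau,\xi}$ be
the law of $(g_k,X_k)$ under $\P_\xi$ conditioned on $X_k\in R_k(\tau)$. Given
$\tau$ and $\xi$, the pairs $(g_k,X_k)$ are independent with these laws.

\subsection*{The stopping rule}

The information about the latent factor is
\begin{align*}
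d(\tau,\zeta)=\sum_kd_k(\tau,\zeta),\qquad
d_k(\tau,\zeta)=\E\,\KL\big(\mathrm{Law}(g_k\mid X_{k,U})\,\|\,\gamma\big)
\quad\text{under }\mu_k^{\tau,\xi}.
\end{align*}
Let $d_0=\beta^{-2}\ell^{-4}$. Let $\Delta(\tau,\zeta)$ be the Hamming distance
from $\zeta$ to $\{\zeta':d(\tau,\zeta')\le d_0\}$, or $p$ if that set is empty.
Take independent Laplace variables $N,N_0,\dots,N_{B-1}$ of scale $\ell^2$. Let
$T$ be the first $t<B$ with
\begin{align*}
\Delta(\tau_t,\zeta)+N_t\ge3\ell^4+N,
\end{align*}
and let $T=B$ if there is none. The stopped blackboard is $\sigma=\tau_T$.

Given a prefix $\tau$ of length $t$ and $\zeta$, the events $\{T=t\}$ and
$\{T\ge t\}$ depend only on the Laplace variables. Call their probabilities
$w(\tau,\zeta)$ and $\bar w(\tau,\zeta)$. In particular, given $(\sigma,\zeta)$,
the pairs $(g_k,X_k)$ are still independent with laws $\mu_k^{\sigma,\xi}$.

\begin{lemma}\label{lem:stop}
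Changing one entry of $\zeta$ changes $w$ and $\bar w$ by a factor of at most
$e^{3/\ell^2}$. Outside a negligible event, $T\ge1$ and
$\Delta(\tau_{T-1},\zeta)\le r:=5\ell^4$, and $T<B$ implies
$d(\sigma,\zeta)>d_0$.
\end{lemma}

\begin{proof}
Changing one entry changes each $\Delta$ by at most $1$. Adding $1$ to $N$ then
preserves every failure to stop before time $t$. Adding also $2$ to $N_t$
preserves a stop at time $t$. These shifts change the noise density by a factor
of at most $e^{3/\ell^2}$. The remaining claims hold when all the noise variables
are at most $\ell^4$ in absolute value, because $d(\tau_0,\zeta)=0$. This fails
with probability at most $(B+1)e^{-\ell^2}$.
\end{proof}

\subsection*{The effect of a single column}

For $a\in\{+1,-1\}$ put $L^a_{kj}=L(x_{kj},ag_k)$, and define
\begin{align*}
\eps^a_{kj}(\tau)=\int(L^a_{kj}-1)\,d\mu_k^{\tau,\xi^{j\to0}},\qquad
V_j(\tau)=\sum_{k,a}\eps^a_{kj}(\tau)^2,\\
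\Lambda^a_j(\tau)=\prod_k\big(1+\eps^a_{kj}(\tau)\big)
=\frac{\P_{\xi^{j\to a}}(\tau)}{\P_{\xi^{j\to0}}(\tau)} .
\end{align*}
These depend on $\zeta$ only through $\xi_{-j}$. We have $|\eps^a_{kj}|\le2b$,
and one more bit changes only the terms of one machine. So one bit changes $V_j$
by at most $8b^2$, and $\Lambda^a_j$ by a factor of at most $2$.

\begin{lemma}\label{lem:reserved}
Outside a negligible event,
\begin{align*}
\#\{j\in U:V_j(\sigma)\ge\ell^{-2}/4\}\le2m
\qquad\text{and}\qquad
\sum_{j\in U}\min(V_j(\sigma),1)\le Cp\,\ell^{-4}.
\end{align*}
\end{lemma}

\begin{proof}
For $J\subset U$ let $h_J=\min(m+|J|\ell,\,p)$. Call $X_{k,J}$ \emph{regular} if
$\|X_{k,J}\|_2^2\le Ch_J$ and each of its columns satisfies
$\big|\|x\|^2-m\big|\le\ell\sqrt m$. Given $\zeta$, the reserved columns are
independent standard Gaussians. By (F3), the chi-square tail bound and a union
bound, the event that some $X_{k,J}$ with $J\subset U$ is irregular is
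negligible. By Doob's maximal inequality, outside a negligible event its
conditional probability given $(\tau_t,\zeta)$ is negligible for all $t$ at once.
We assume this and the conclusions of Lemma~\ref{lem:stop}.

Let $\tau=\tau_{T-1}$. Choose $\zeta'$ within distance $r$ of $\zeta$ with
$d(\tau,\zeta')\le d_0$, and define $\xi'$ and $U'$ from it. We claim that
\begin{align}\label{eq:subset}
\sum_{j\in J}V_j(\tau)\le Ch_J\,\ell^{-4}\qquad\text{for every }J\subset U\cap U'.
\end{align}
Fix $k$ and $a$. Put $c=(\eps^a_{kj}(\tau))_{j\in J}$,
$\mu=\mu_k^{\tau,\xi}$, $\mu'=\mu_k^{\tau,\xi'}$, and
\begin{align*}
f=\one\{X_{k,J}\text{ regular}\}\sum_{j\in J}c_j\big(L^a_{kj}-\phi(x_{kj})\big).
\end{align*}
Since $\xi_j=0$ on $J$, the definition of $c$ and Lemma~\ref{lem:clip} give
\begin{align}\label{eq:flow}
\int f\,d\mu\ge\|c\|^2-C\beta b\sqrt{|J|}\,\|c\|.
\end{align}
For fixed $X_{k,J}$, the function $g_k\mapsto f$ has mean zero under $\gamma$. By
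\eqref{eq:grad} and $|J|\le h_J$, it is $\kappa$-Lipschitz with
$\kappa=C\beta\sqrt{h_J}\|c\|$. Write $d_k'=d_k(\tau,\zeta')$, and apply (F2)
under $\mu'$ conditionally on $X_{k,U'}$. This gives
\begin{align*}
\Big|\int f\,d\mu'\Big|\le\kappa\sqrt{2d_k'},\qquad
\Big(\int f^2d\mu'\Big)^{1/2}\le\kappa\big(1+\sqrt{2d_k'}\big).
\end{align*}
The vectors $\xi$ and $\xi'$ differ in at most $r$ entries, so
$e^{-6rb}\le d\mu/d\mu'\le e^{6rb}$. As $rb\le10/\ell$, it follows that
$\int f\,d\mu\le C\kappa(\sqrt{d_k'}+rb)$. Together with \eqref{eq:flow},
\begin{align*}
\|c\|^2\le C\beta^2h_J\,(d_k'+r^2b^2).
\end{align*}
Now sum over $k$ and $a$. Since $\beta^2d_0=\ell^{-4}$ and
$K\beta^2r^2b^2\le Cn\beta^4\ell^{10}\le C\ell^{-10}$, we obtain
\eqref{eq:subset}.

For $|J|=m$ the right side of \eqref{eq:subset} is at most $Cm\ell^{-3}$. Hence
fewer than $m$ indices in $U\cap U'$ have $V_j(\tau)\ge\ell^{-2}/8$. For
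$J=U\cap U'$ the right side is at most $Cp\ell^{-4}$. Both assertions follow,
because $|U\setminus U'|\le r\le m$ and $V_j(\sigma)\le V_j(\tau)+8b^2$.
\end{proof}

A prefix $\tau$ \emph{exposes} $j$ if $V_j(\tau)>\ell^{-2}$ or
$\max_a\Lambda^a_j(\tau)>e^2$. Call $j$ \emph{exposed} if some prefix of
$\sigma$, possibly $\sigma$ itself, exposes it. Let $H$ be the set of exposed
$j\in S$. Let $I_j$ be the indicator that $\zeta_j=0$ and $j$ is not exposed.
Quantities written without an argument are evaluated at $\sigma$.

\begin{lemma}\label{lem:exposed}
$\E|H|\le C\rho m$, and
$\ \E\sum_jI_j\big[V_j+\sum_a(\Lambda^a_j-1)^2\big]\le Cp\,\ell^{-4}$.
\end{lemma}

\begin{proof}
\emph{Step 1: few reserved columns are exposed.} Condition on $\zeta$, with
$\zeta_j=\star$. By conditional independence,
\begin{align*}
\prod_k\big(1+\ell^2\eps^a_{kj}(\tau_t)\big)
=\E\Big[\prod_k\big(1+\ell^2(L^a_{kj}-1)\big)\,\Big|\,\tau_t\Big]
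\end{align*}
is a positive martingale with mean $1$. Since $2b\ell^2\le1/2$, its logarithm is
at least $\ell^2\log\Lambda^a_j(\tau_t)-\ell^4V_j(\tau_t)$. By the maximal
inequality, the probability that $\Lambda^a_j(\tau_t)>e^2$ and
$V_j(\tau_t)\le\ell^{-2}$ for some $t$ is at most $e^{-\ell^2}$. So, up to a
negligible event, exposure implies that $V_j(\tau)>\ell^{-2}$ for some prefix
$\tau$ of $\sigma$.

Condition on the shortest such prefix being $\tau$. The pairs $(g_k,X_k)$ are
then independent with laws $\mu_k^{\tau,\xi}$. Put
$c=(\eps^a_{kj}(\tau))_{k,a}$. The variable $\sum_{k,a}c^a_k(L^a_{kj}-1)$ has
mean $\|c\|^2$ and variance at most $8b^2\|c\|^2$. The same therefore holds for
its conditional expectation given $\sigma$, which is
$\sum_{k,a}c^a_k\eps^a_{kj}(\sigma)$. By Chebyshev's inequality, this is at least
$\|c\|^2/2$ with probability at least $1-32b^2\ell^2\ge1/2$. In that case
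Cauchy--Schwarz gives $V_j(\sigma)\ge\ell^{-2}/4$. Lemma~\ref{lem:reserved} now
yields
\begin{align}\label{eq:resexp}
\E\,\#\{j\in U:j\text{ exposed}\}\le5m .
\end{align}

\emph{Step 2: few signal columns are exposed.} For any value $a$ of $\zeta_j$,
\begin{align*}
\P(\zeta_j=a,\ j\text{ exposed})
=\P(\zeta_j=a)\ \E_{\zeta_{-j}}\sum_\tau
\P_{\xi^{j\to a}}(\tau)\,\bar w(\tau,\zeta^{j\to a}).
\end{align*}
Here $\xi^{j\to\star}$ means $\xi^{j\to0}$. The sum is over the minimal prefixes
that expose $j$, and this set does not depend on $a$. At such a prefix
$\Lambda^{\pm}_j(\tau)\le2e^2$. Compare $a=\pm1$ with $a=\star$, using
Lemma~\ref{lem:stop} for $\bar w$. The first probability is at most $C\rho$ times
the second, so \eqref{eq:resexp} gives $\E|H|\le C\rho m$.

\emph{Step 3: the other columns.} Again condition on $\zeta$ with
$\zeta_j=\star$, and put $\Xi^a=\sum_k\eps^a_{kj}$. The process
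$(\Xi^a)^2-\sum_k(\eps^a_{kj})^2$ is a martingale with mean zero, being the
conditional expectation of $\sum_{k\ne k'}(L^a_{kj}-1)(L^a_{k'j}-1)$. Stop it at
$T$ or when $j$ is first exposed, whichever is earlier. At that time $V_j\le1$.
Optional stopping gives
\begin{align*}
\E\big[(\Xi^a)^2;\ j\text{ not exposed}\big]
\le\E\min(V_j,1)+\P(j\text{ exposed}).
\end{align*}
If $j$ is not exposed, then $V_j\le1$ and
$|\Lambda^a_j-1|\le e^2|\log\Lambda^a_j|\le e^2(|\Xi^a|+V_j)$. By
Lemma~\ref{lem:reserved}, \eqref{eq:resexp} and \eqref{eq:par}, the second claim
holds with $\zeta_j=\star$ in place of $\zeta_j=0$. Changing $\star$ to $0$
leaves the law of the data unchanged, lowers the prior probability, and changes
$w$ by a bounded factor. This proves the claim as stated.
\end{proof}

\subsection*{The blackboard cannot aim at the signal}

Define vectors $q^{\pm}$ and $z_k$ in $\RR^p$ by
\begin{align*}
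q^a_j=I_j\,\frac{\rho}{1-2\rho}\,\Lambda^a_j\,
\frac{w(\sigma,\zeta^{j\to a})}{w(\sigma,\zeta)},\qquad
z_{kj}=\sum_{a=\pm1}a\,q^a_j\,\frac{L^a_{kj}}{1+\eps^a_{kj}} .
\end{align*}
All their entries are at most $C\rho$ in absolute value. By
Lemmas~\ref{lem:stop} and~\ref{lem:exposed},
\begin{align}\label{eq:q}
\E\|q^+-q^-\|^2\le C\rho^2p\,\ell^{-4}.
\end{align}
Let $\xi_H$ agree with $\xi$ on $H$ and vanish elsewhere.

\begin{lemma}\label{lem:stein}
Let $A$ be a square-integrable matrix with $p$ columns that is a function of
$(\sigma,U,g_k,X_k)$. Then
\begin{align*}
\E\|A\xi\|^2\le C\rho\,\E\|A\|_F^2+\E\|A(\xi_H+z_k)\|^2 .
\end{align*}
\end{lemma}

\begin{proof}
With respect to counting and Gaussian measures, $(\zeta,\sigma,g_k,X_k)$ has
density
\begin{align*}
\P(\zeta)\,w(\sigma,\zeta)\,\one\{X_k\in R_k(\sigma)\}
\prod_{i\in S}L(x_{ki},\xi_ig_k)\prod_{k'\ne k}\P_\xi\big(X_{k'}\in R_{k'}(\sigma)\big).
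\end{align*}
Compare its values at $\zeta_j=a$ and $\zeta_j=0$, which give the same $U$. For
any integrable function $f$ of $(\sigma,\zeta_{-j},U,g_k,X_k)$ we obtain
\begin{align}\label{eq:change}
\E[f;\ \zeta_j=a,\ j\text{ not exposed}]
=\E\Big[f\,q^a_j\,\frac{L^a_{kj}}{1+\eps^a_{kj}}\Big].
\end{align}
Let $A_{\cdot j}$ be the $j$th column of $A$. Then
\begin{align*}
\|A\xi\|^2=\la A\xi,A\xi_H\ra+\sum_{j\in S\setminus H}
\Big(\|A_{\cdot j}\|^2+\xi_j\la A\xi^{j\to0},A_{\cdot j}\ra\Big).
\end{align*}
Apply \eqref{eq:change} to each term, and note that $\xi^{j\to0}=\xi$ whenever
$q^a_j\ne0$. This gives
\begin{align*}
\E\|A\xi\|^2\le C\rho\,\E\|A\|_F^2+\E\la A\xi,A(\xi_H+z_k)\ra .
\end{align*}
The lemma follows from $2\la x,y\ra\le\|x\|^2+\|y\|^2$.
\end{proof}

\begin{lemma}\label{lem:info}
$\E\,d(\sigma,\zeta)\le C(\theta^2+1/\ell)\,d_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a matrix that does not depend on the signal.} Put
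\begin{align*}
e_k=g_k/\|g_k\|,\qquad \eta_k=X_k^\top e_k,\qquad
X_k^\perp=X_k-e_k\eta_k^\top .
\end{align*}
Let $D_k$ be the diagonal matrix with entries
$D_{kj}=\one\{|\beta\la x_{kj},g_k\ra|<b\}$. Both $D_k$ and the $L^a_{kj}$ are
functions of $(g_k,\eta_k)$. Hence, given $\zeta$ and all the $(g_k,\eta_k)$, the
columns of the matrices $X_k^\perp$ are independent standard Gaussians on the
spaces $e_k^\perp$.

Let $\mathcal F_k$ be generated by $(\sigma,\zeta,g_k,\eta_k,X_{k,U})$. Let $A_k$
be $\E[X_k^\perp\mid\mathcal F_k]D_k$ with its columns in $U$ set to zero. Given
$\mathcal F_k$, the unreserved columns of $X_k^\perp$ are standard Gaussians on
$e_k^\perp$ conditioned on $X_k\in R_k(\sigma)$. This law does not involve
$\xi$. So $A_k$ is a function of $(\sigma,U,g_k,X_k)$, and
Lemma~\ref{lem:stein} applies to it.

Next condition on $\zeta$ and on $(g_k,\eta_k,X_{k,U})$ for all $k$. The
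unreserved columns of all the $X_k^\perp$ form one standard Gaussian vector. If a
value of $\sigma$ has conditional probability $\pi_\sigma$, then given that value
the vector has density at most $1/\pi_\sigma$. By (F2) its mean has squared norm
at most $2\log(1/\pi_\sigma)$. By conditional independence, the $k$th block of
this mean is the one that defines $A_k$. Since $\sigma$ takes fewer than
$2^{B+1}$ values,
\begin{align}\label{eq:budget}
\sum_k\E\|A_k\|_F^2\le4B .
\end{align}

\emph{Step 2: the logarithmic Sobolev inequality.} Given
$(\sigma,\zeta,X_{k,U})$, the density of $g_k$ with respect to $\gamma$ is
proportional to
\begin{align*}
F(g)=\int\one\{X_k\in R_k(\sigma)\}\prod_{j\in S}L(x_{kj},\xi_jg)\,
\gamma(dX_{k,U^c}).
\end{align*}
Differentiating under the integral with \eqref{eq:grad} gives
\begin{align*}
\nabla\log F(g_k)=\beta\,\E\Big[X_k^\perp D_k\xi+e_k\sum_{j\in S}\omega_j
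\,\Big|\,\sigma,\zeta,g_k,X_{k,U}\Big],
\end{align*}
where $\omega_j=\xi_jD_{kj}\eta_{kj}-(Z'/Z)(\beta\|g_k\|)$. Given $(\zeta,g_k)$,
the $\omega_j$ are independent and centered, with variance at most $2$. Thus
$\E(\sum_j\omega_j)^2\le2s$. Also
$\E[X_k^\perp D_k\xi\mid\mathcal F_k]=A_k\xi$. By (F1) and Jensen's inequality,
\begin{align}\label{eq:lsi}
\E\,d(\sigma,\zeta)\le\beta^2\Big(sK+\sum_k\E\|A_k\xi\|^2\Big).
\end{align}

\emph{Step 3: summing over machines.} The vector $\xi_H+z_k$ is
$\mathcal F_k$-measurable and vanishes on $U$. So Jensen's inequality gives
\begin{align*}
\E\|A_k(\xi_H+z_k)\|^2\le\E\|X_k^\perp D_k(\xi_H+z_k)\|^2 .
\end{align*}
Decompose
\begin{align*}
z_{kj}=(q^+_j-q^-_j)+\sum_aa\,q^a_j(L^a_{kj}-1)+y_{kj},\qquad
|y_{kj}|\le C\rho I_j\sum_a|\eps^a_{kj}| .
\end{align*}
Let $Y$ be the matrices $X_k^\perp D_k$ stacked vertically. Let $Y^a$ be the same
stack with column $j$ of block $k$ multiplied by $L^a_{kj}-1$. Given $\zeta$ and
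all the $(g_k,\eta_k)$, in orthonormal bases of the $e_k^\perp$, these matrices
have independent centered Gaussian entries. The variances are at most $1$ and
$4b^2$ respectively. By (F3), outside a negligible event,
\begin{align*}
\|Y\|_2^2\le C(n+p),\qquad \|Y^a\|_2^2\le Cb^2(n+p),\qquad \|Y_S\|_2^2\le Cn .
\end{align*}
The last bound uses $|S|\le2s\le2n$. When these hold,
$\sum_k\|X_k^\perp D_k(\xi_H+z_k)\|^2$ is at most
\begin{align*}
Cn|H|+C(n+p)\Big(\|q^+-q^-\|^2+b^2\rho^2p+\rho^2\sum_jI_jV_j\Big).
\end{align*}
The exceptional event contributes negligibly to the expectation, by
Cauchy--Schwarz. Lemmas~\ref{lem:exposed} and~\ref{lem:stein}, together with
\eqref{eq:q} and \eqref{eq:budget}, now give
\begin{align*}
\sum_k\E\|A_k\xi\|^2\le C\big(\rho B+n\rho m+(n+p)\rho^2p\,\ell^{-4}\big).
\end{align*}
Insert this in \eqref{eq:lsi} and multiply by $\beta^2$. By \eqref{eq:par} and
the choice of $B$,
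\begin{align*}
\beta^2\,\E\,d(\sigma,\zeta)
\le C\Big(\frac Gm+\frac{\theta^2B}{ps}+\frac{Gm}{p}
+\Big(\frac{n\theta^2}{p}+\theta^2\Big)\ell^{-4}\Big)
\le C\Big(\theta^2+\frac1\ell\Big)\ell^{-4}.
\end{align*}
Since $\beta^2d_0=\ell^{-4}$, the lemma follows.
\end{proof}

With these lemmas in place, the theorem follows quickly.

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
By Lemma~\ref{lem:stop}, Lemma~\ref{lem:info} and Markov's inequality,
$\P(T<B)\le C(\theta^2+1/\ell)$.

Let $A$ be any matrix determined by the final blackboard, with $\|A\|_2\le1$ and
$\|A\|_F^2\le2s$. Then $A\one\{T=B\}$ is a function of $\sigma$.
Lemmas~\ref{lem:stein} and~\ref{lem:exposed} give
\begin{align*}
\E\big[\|A\xi\|^2;\ T=B\big]\le C\rho s+2\,\E|H|+2\,\E\|z_1\|^2\le C\rho(s+m).
\end{align*}
When $\Sigma\in\cM$ we have $\|\xi\|^2\ge s/2$ and $\|Av\|\le1$. Therefore
\begin{align}\label{eq:final}
\E\big[\|Av\|^2\mid\Sigma\in\cM\big]\le C\,\frac{s+m}{p}+C\,\P(T<B)
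\le C\Big(\theta^2+\frac1\ell\Big).
\end{align}
By Lemma~\ref{lem:clip}, the same bound holds in the Gaussian model. It also
holds after averaging over the randomness of the protocol.

Take $A=\hPi/\|\hPi\|_F$, or $A=0$ if $\hPi=0$. Then
$\|\hPi-\Pi^*\|_F^2\ge1-(v^\top Av)^2\ge1-\|Av\|^2$. Next take $A$ to be the
coordinate projection onto $\hS$ if $|\hS|\le2s$, and $A=0$ otherwise. Then
$\hS=S$ implies $\|Av\|=1$. In each case some $\Sigma\in\cM$ does no better than
the average in \eqref{eq:final}, which proves \eqref{eq:fail}.
\end{proof}

\section{Proof of Theorem~\ref{thm:mem}}

\begin{proof}
We use the standard simulation of a stream by a protocol \cite{AMS99}. Divide the
stream into at most $2n/m_0$ consecutive pieces of length at most $m_0$, and give
each piece to a machine. In each pass, every machine runs the estimator on its
piece and writes the resulting state. Since
$m_0\ge\min(p,n\theta)/(2G\ell^{12})$, the number of bits is at most
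\begin{align*}
\frac{4nG\ell^{12}}{\min(p,n\theta)}\,QM\le\frac{np}{G\ell^5}
=\frac{ps}{\theta^2\ell^5}.
\end{align*}
Theorem~\ref{thm:comm} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Each probabilistic statement below fails with probability at most $(np)^{-2}$
when $C_1$ is large. The constants in the deviation bounds do not depend on
$C_1$.

Since $\pi s\ge C_1\ell$, Chernoff's inequality gives $|J|\le2\pi p$ and
$s_J:=|S\cap J|\in[\pi s/4,\,4\pi s]$. We have $\|\Sigma\|_2\le3$ and
$s\ell\le n$. Bernstein's inequality, with a union bound over supports and a net
on each, gives
\begin{align*}
|x^\top(\hSigma_1-\Sigma)x|\le C\sqrt{\pi s\ell/n}=C\theta\pi/\sqrt{C_1}
\end{align*}
for all vectors $x$ allowed in line~3. For large $C_1$ this is at most
$\theta s_J/(4s)$. Comparing $u$ with the normalized restriction of $\xi$ to $J$
shows that $\la u,\xi\ra^2\ge s_J/2\ge\pi s/8$.

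The second half of the sample is independent of $u$. Given $u$, the mean of $z$
is $(\theta/s)\la u,\xi\ra\xi$. This vanishes off $S$, and on $S$ its entries
have absolute value at least $\theta\sqrt{\pi/(8s)}=\sqrt{C_1\ell/(8n)}$. By
Bernstein's inequality every entry of $z$ is within $C\sqrt{\ell/n}$ of its mean.
So $\hS=S$ for large $C_1$, and line~6 returns $\hPi_O$. Rounding errors are much
smaller than these margins.

The algorithm stores $O(\min(|J|^2,n|J|)+p+s^2)$ numbers of $O(\ell)$ bits each.
Under \eqref{eq:hard} we have $G\le s$ and $sG\le\min(n,p)$. So both $p$ and
$s^2$ are at most $p\min(p,nG)/G^2$, which gives the memory bound.

For the protocol, the machines write $\lceil C_1s\ell/\theta^2\rceil$ complete
samples. Lines 2--5 with $\pi=1$ recover $S$ from these samples by the same
argument. The machines then write all their entries in the columns $S$. These are
at most $2ns\le2ps/\theta^2$ further numbers, and they determine $\hPi_O$.
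\end{proof}

\end{document}
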